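# Near-Optimal PAC Prediction Sets Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set is useful only if it is both reliable and small. Under covariate shift, Park et al. (2022) obtain probably approximately correct (PAC) prediction sets from bounded importance weights, or from intervals around them, and leave optimality of the set size open. We give a deterministic algorithm with the same guarantee that also allows unbounded weights. Under a mild richness condition, it is nearly optimal for every distribution and every sample size. If it runs with failure probability $\delta$, and any competing threshold rule is PAC with failure probability $\delta'$, then our expected normalized set size exceeds the competitor's by at most $8\log^2(4/\delta)\,\delta'/\delta$. This holds even if the competitor is tuned to the true distribution. The proof rests on a new tail inequality for empirical likelihood, valid in any dimension and free of the sample size. For known weights and fixed $\delta$, we also determine the best possible first-order excess coverage, and attain it with an algorithm that is valid in finite samples.

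## 1 Introduction

Prediction sets let a model report its uncertainty as a list of plausible labels. Their value to a user depends on how often the list contains the truth and on how short it is. The first property can be certified using held-out data (Wilks, 1941; Vovk, 2013). The second is usually assessed only by experiment.

The gap matters most under *covariate shift*, where the calibration data come from a source distribution and the sets are deployed on a target with different covariates. Park et al. (2022) certify coverage in this setting by thinning the calibration set with rejection sampling. If the importance weights are bounded by $b$, about one example in $b$ survives. If they are unbounded, the method does not apply. Those authors list size optimality as future work. They also note that it is difficult to exploit the fact that the weights have mean one.

We address these problems with an algorithm, PS-EL, based on empirical likelihood. It has the PAC guarantee of Park et al. without randomization or bounded weights, and it builds in the mean-one constraint (Theorem 3). Our main result is that no threshold rule gives smaller sets on any distribution, up to a polylogarithmic factor in the failure probability (Theorem 4). At equal failure probabilities, PS-EL needs only $1+o(1)$ times as many examples as the best algorithm for the instance, as the error probabilities tend to zero (Corollary 1).

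We then remove the remaining slack in the large-sample limit, for known weights (Theorem 5). The exact constant shows that unbounded weights have a price: the semiparametric efficiency bound can be out of reach for every algorithm that is valid in finite samples.

**Related work.** Weighted conformal prediction (Tibshirani et al., 2019) gives marginal coverage under covariate shift, and Li (2026) studies optimality for that guarantee. For the PAC guarantee, Jin et al. (2023) handle interval-valued weights and identify the sharp population-level coverage bound. Almeida et al. (2025) test the importance-weighted loss, Wang and Goel (2026) clip unbounded weights, and Qiu et al. (2023) give asymptotic guarantees for unknown weights.

The closest results on size are those of Pournaderi (2026a; 2026b). The first paper inflates the weighted quantile using a variance proxy, and proves a worst-case lower bound that matches in the sample size and the $\chi^2$-divergence, though not uniformly in the error level. The second derives the semiparametric efficiency bound and attains it with a control variate, without a finite-sample guarantee. In contrast, our lower bounds hold instance by instance, Theorem 4 is nonasymptotic and needs no moment condition, and both of our algorithms are PAC at every sample size.

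Our statistic adapts the empirical likelihood (Owen, 2001) used for off-policy evaluation by Karampatziakis et al. (2020), who calibrate it asymptotically. Karampatziakis et al. (2021) bet sequentially with the corresponding two-parameter family. Appendix A credits the ideas used in the proofs.

## 2 Background on PAC Prediction Sets Under Covariate Shift

### 2.1 Setting

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and write $z=(x,y)$. The source distribution is $P$. The target $Q$ satisfies $\mathrm dQ/\mathrm dP=w^*(x)$, so the importance weight $w^*$ has mean one under $P$.

**Prediction sets.** Given a score $f:\mathcal X\times\mathcal Y\to[0,\infty)$ and a threshold $\tau\in[0,\infty]$, let
$$C_\tau(x)=\{y: f(x,y)\ge\tau\},\qquad I_\tau(z)=\mathbb 1(y\in C_\tau(x)),\qquad L_Q(C_\tau)=1-\mathbb E_P[w^*I_\tau].$$
Larger thresholds give smaller sets and larger errors. We fix an error level $\varepsilon\in(0,1)$. Since $L_Q(C_\tau)$ is left-continuous in $\tau$, there is a largest threshold $\tau^*<\infty$ with $L_Q(C_{\tau^*})\le\varepsilon$.

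**Inputs.** We observe $S_m=(z_1,\dots,z_m)\sim P^m$. We also receive numbers $0\le a<1<b\le\infty$ and intervals with $a\le\underline w_i\le\overline w_i\le b$ and $\underline w_i<\infty$. These may depend on $S_m$ and on other data, such as unlabeled target examples, provided that
$$\mathbb P\big[\,\underline w_i\le w^*(x_i)\le\overline w_i\text{ for all }i,\ \text{ and }\ a\le w^*\le b\ \ P\text{-a.s.}\,\big]\ge1-\delta_w.\tag{1}$$
The choice $a=0$, $b=\infty$ is always available.

### 2.2 Rejection Sampling Algorithm

For each $\tau$, the PS-W algorithm of Park et al. keeps example $i$ with probability $\overline w_i/b$ if $C_\tau$ misses it, and with probability $\underline w_i/b$ otherwise. The same uniform random variables are used for all $\tau$. It returns the largest $\tau$ for which the level-$\delta_C$ Clopper–Pearson bound on the retained examples is at most $\varepsilon$.

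**Theorem 1** (Park et al., 2022, Theorem 4). *If $b<\infty$ is a known bound on $w^*$ and (1) holds, then the output of PS-W has error at most $\varepsilon$ under $Q$ with probability at least $1-\delta_C-\delta_w$.*

## 3 Near-Optimal PAC Prediction Sets

### 3.1 Problem Formulation

Validity will be proved under (1). To compare algorithms, we give them the same information about the weights, in the form of *fixed intervals*. This means that $a$ and $b$ are constants, and that $\underline w_i=\underline w(x_i)$ and $\overline w_i=\overline w(x_i)$ for fixed functions $\underline w\le w^*\le\overline w$. It covers known weights and, by conditioning, valid intervals estimated on separate data.

**Competitors.** An *instance* is any pair $(P,w^*)$ with $\underline w\le w^*\le\overline w$ and $\mathbb E_Pw^*=1$. A *competitor* is a measurable, possibly randomized, map from $S_m$ to a threshold $\tau'$. It is *$(\varepsilon,\delta')$-PAC* if $\mathbb P[L_Q(C_{\tau'})\le\varepsilon]\ge1-\delta'$ on every instance. It may use $f$, $\underline w$, $\overline w$ and the raw examples in any way. It may also be designed for the one instance on which we evaluate it.

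**Assumptions.** Only the optimality statements use the following condition on $P$ and $\tau$.

**Assumption 1.**

1. Over the covariates $x$ with $C_\tau(x)\neq\mathcal Y$, we have $\inf\underline w(x)=a$ and $\sup\overline w(x)=b$.
2. At every atom $x$ of the covariate distribution $P_X$, we have $\underline w(x)=\overline w(x)$.

The first part says that the range $[a,b]$ given to our algorithm is tight. For example, if $f(x,\cdot)$ is a probability density on $\mathbb R$, it holds for all $\tau>0$ with $a=\inf\underline w$ and $b=\sup\overline w$. The second part holds whenever the weights are known or $P_X$ has no atoms.

### 3.2 Empirical Likelihood Strategy

**Statistic.** For an example $z$ and a candidate weight $v\in[a,b]\cap\mathbb R$, define the nonnegative vector
$$g_\tau(z,v)=(g_1,g_2,g_3)=\left(\frac{v-a}{1-a},\ \frac{b-v}{b-1},\ \frac{v\,I_\tau(z)}{1-\varepsilon}\right),$$
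with $g_2=1$ if $b=\infty$. At the true weight, $g_1$ and $g_2$ have mean one. The third coordinate has mean below one exactly when $L_Q(C_\tau)>\varepsilon$.

Let $\Lambda$ be the probability simplex in $\mathbb R^3$. We measure the evidence that $C_\tau$ has small error by
$$G_\tau=\max_{\lambda\in\Lambda}\ \sum_{i=1}^m\log\ \min_{v\in[\underline w_i,\overline w_i]}\langle\lambda,g_\tau(z_i,v)\rangle.\tag{2}$$
The inner function is affine in $v$. Its minimum is at $\underline w_i$ if its slope is nonnegative, which is always the case when $b=\infty$, and at $\overline w_i$ otherwise. Thus (2) is a concave maximization in two variables. We write $\lambda_0=(\frac{1-a}{b-a},\frac{b-1}{b-a},0)$, read as $(0,1,0)$ if $b=\infty$. It satisfies $\langle\lambda_0,g_\tau\rangle\equiv1$.

**Finite-sample calibration.** The maximizer in (2) depends on the data. The standard regret bound for portfolios (Cover and Ordentlich, 1996) accounts for this at the cost of a factor polynomial in $m$, which would rule out optimality. The next result removes all dependence on $m$ (proved in Appendix B.1).

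**Theorem 2.** *Let $Z_1,\dots,Z_m$ be independent random vectors in $[0,\infty)^{d+1}$, $d\ge1$, whose coordinates have means at most one. Let $G=\max_\lambda\sum_i\log\langle\lambda,Z_i\rangle$, where $\lambda$ ranges over the probability simplex. Then*
$$\mathbb E\,e^{sG}\le(1-s)^{-d}\quad(0<s<1),\qquad \mathbb P[G\ge\gamma]\le(e\gamma/d)^d\,e^{-\gamma}\quad(\gamma>d).$$

We use $d=2$. For $\delta\in(0,1)$, let $\gamma_\delta>2$ solve $(e\gamma/2)^2e^{-\gamma}=\delta$, and set
$$\kappa_\delta=\delta e^{\gamma_\delta}=(e\gamma_\delta/2)^2\le8\log^2(4/\delta).$$
The inequality holds because $\delta=\min_{0<s<1}(1-s)^{-2}e^{-s\gamma_\delta}\le4e^{-\gamma_\delta/2}$.

**Algorithm.** The statistic $G_\tau$ is a nonincreasing, left-continuous step function of $\tau$ that changes only at calibration scores. A binary search therefore suffices.

> **Algorithm 1: PS-EL at level $\delta$**
>
> 1. Form the candidate thresholds $f(z_1),\dots,f(z_m),\infty$.
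> 2. Using (2), find the largest candidate $\hat\tau$ with $G_{\hat\tau}\ge\gamma_\delta$.
> 3. Return $\hat\tau$, or $0$ if there is no such candidate.

For every $\tau>0$, we have $\hat\tau\ge\tau$ if and only if $G_\tau\ge\gamma_\delta$. The algorithm has the guarantee of Theorem 1 under weaker assumptions (proved in Appendix B.2).

**Theorem 3.** *Suppose (1) holds, with $b=\infty$ allowed. The output $\hat\tau$ of PS-EL at level $\delta_C$ satisfies*
$$\mathbb P[L_Q(C_{\hat\tau})\le\varepsilon]\ge1-\delta_C-\delta_w.$$

### 3.3 Optimality of the Prediction Set Size

Let $\operatorname{size}(\tau)\in[0,1]$ be any nonincreasing function of $\tau$. In classification, the natural choice is the normalized size $\mathbb E_{x\sim Q}|C_\tau(x)|/|\mathcal Y|$. Our main result is the following (proved in Appendices B.3 and B.4).

**Theorem 4.** *Take fixed intervals, any instance, and any $m\ge1$. Let $\hat\tau$ be the output of PS-EL at level $\delta$. Let $\tau'$ be the output of any $(\varepsilon,\delta')$-PAC competitor on the same calibration set. For every $\tau$ at which Assumption 1 holds,*
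$$\mathbb P[\hat\tau<\tau\le\tau']\ \le\ \kappa_\delta\,\frac{\delta'}{\delta}.$$
*If Assumption 1 holds for all $\tau>0$, then also*
$$\mathbb E\big[(\operatorname{size}(\hat\tau)-\operatorname{size}(\tau'))^+\big]\ \le\ \kappa_\delta\,\frac{\delta'}{\delta}.$$

The bound does not involve $m$, $\varepsilon$, $b$, the score, or the distributions. To gain $\eta$ in expected size on even one instance, a competitor must accept a failure probability of at least $\eta\delta/\kappa_\delta$.

We can instead keep the failure probabilities equal and pay in examples (proved in Appendix B.5).

**Corollary 1.** *Take fixed intervals and let Assumption 1 hold at $\tau$. Suppose some $(\varepsilon,\delta)$-PAC competitor using $m$ examples has $\mathbb P[\tau'<\tau]\le\beta$, where $\beta\in(0,1)$. Define $H$ and $\rho$ by*
$$\frac1H=\frac1{\log(1/\delta)}+\frac1{\log(1/\beta)},\qquad \rho=\frac{\log\kappa_\delta}{\log(1/\delta)}.$$
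*Then PS-EL at level $\delta$, using $(1+\theta)m$ examples with $\theta>0$, satisfies*
$$\mathbb P[\hat\tau<\tau]\le\beta+2^\theta e^{-(\theta-\rho)H}.$$

As $\delta,\beta\to0$, we have $\rho\to0$ and $H\to\infty$. The bound then tends to zero for any fixed $\theta>0$, uniformly over instances.

**Explicit sample sizes.** Let $\mathcal C=\mathbb R$ if $b<\infty$, and $\mathcal C=(-\infty,0]$ if $b=\infty$. For $c\in\mathcal C$, define
$$D_{c,\tau}(z)=\min_{v\in[\underline w(x),\overline w(x)]}\big\{vI_\tau(z)-(1-\varepsilon)-c(v-1)\big\},\qquad r_c=1-\varepsilon+\begin{cases}c(b-1)&c>0,\\ |c|(1-a)&c\le0.\end{cases}$$
For known weights, $D_{c,\tau}$ is an unbiased estimate of $\varepsilon-L_Q(C_\tau)$, and $c$ is the coefficient of the control variate $w^*-1$. PS-EL adapts to the best $c$ (proved in Appendix B.6).

**Corollary 2.** *Take fixed intervals, $\beta\in(0,1)$, and any $c\in\mathcal C$ with $\Delta=\mathbb E_PD_{c,\tau}>0$. PS-EL at level $\delta$ has $\mathbb P[\hat\tau\ge\tau]\ge1-\beta$ whenever*
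$$m\ge\Big(\gamma_\delta+\log\frac1\beta\Big)\max\Big\{\frac{8\,\mathbb E_PD_{c,\tau}^2}{\Delta^2},\ \frac{4r_c}{\Delta}\Big\}.$$
*In particular, if the weights are known and $L_Q(C_\tau)=\varepsilon-\Delta$, it suffices that*
$$m\ge 8\big(\operatorname{Var}_P(w^*)+2\varepsilon\big)\big(\gamma_\delta+\log(1/\beta)\big)/\Delta^2.$$

### 3.4 Exact Constant for Known Importance Weights

Suppose now that $\underline w=\overline w=w^*$. We fix $\delta$ and ask how small the excess coverage $\varepsilon-L_Q(C_{\hat\tau})$ can be as $m\to\infty$. Define
$$\sigma_c^2=\operatorname{Var}_P(D_{c,\tau^*}),\qquad \sigma=\min_{c\in\mathcal C}\sigma_c,\qquad q_\delta=\Phi^{-1}(1-\delta),$$
where $\Phi$ is the standard normal distribution function.

**Gaffke's test.** For $u\in[0,\infty)^n$, let
$$K(u)=\mathbb P_\xi\Big[\sum_{i=1}^n\xi_i(u_i-1)\le\xi_0\Big],$$
where $\xi_0,\dots,\xi_n$ are independent standard exponentials. Vlassis and Thomas (2026) proved the following conjecture of Gaffke (2005); see also Ming et al. (2026b, Theorem 2.1). *If $U_1,\dots,U_n$ are independent and nonnegative with means at most one, then $\mathbb P[K(U)\le\delta]\le\delta$.* We use this result only in Theorem 5(a).

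> **Algorithm 2: PS-G at level $\delta$**
>
> 1. On the first $\lfloor\sqrt m\rfloor$ examples, find the largest $\tilde\tau$ with $\sum_iw^*(x_i)I_{\tilde\tau}(z_i)\ge(1-\varepsilon)\sum_iw^*(x_i)$.
> 2. On the same examples, compute the least-squares slope of $w^*I_{\tilde\tau}$ on $w^*$, with an intercept. Let $\hat c$ be its projection onto $\mathcal C$, or $0$ if the slope is undefined.
> 3. On the remaining examples, set $U_i(\tau)=1+D_{\hat c,\tau}(z_i)/r_{\hat c}$.
> 4. Return the largest $\hat\tau_G$ with $K(U(\hat\tau_G))\le\delta$, or $0$ if there is none.

This algorithm is first-order optimal, including the constant (proved in Appendix B.7).

**Theorem 5.** *(a) PS-G is $(\varepsilon,\delta)$-PAC for every $m$.*

*Suppose further that $0<\operatorname{Var}_P(w^*)<\infty$, that $L_Q(C_\tau)$ is continuous in $\tau$, and that $\sigma>0$.*

*(b) We have $\sqrt m\,(\varepsilon-L_Q(C_{\hat\tau_G}))\to\mathcal N(q_\delta\sigma,\sigma^2)$ in distribution.*

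*(c) If Assumption 1 holds for all $\tau>0$, then any sequence of $(\varepsilon,\delta)$-PAC competitors satisfies, for all $t>0$,*
$$\limsup_{m\to\infty}\ \mathbb P\big[\sqrt m\,(\varepsilon-L_Q(C_{\tau'}))\le t\big]\le\Phi(t/\sigma-q_\delta).$$
*By (b), PS-G attains this bound.*

One algorithm can have both kinds of optimality. For any $\eta\in(0,1)$, return the larger of the PS-EL threshold at level $\eta\delta$ and the PS-G threshold at level $(1-\eta)\delta$. This rule is $(\varepsilon,\delta)$-PAC by a union bound, and its sets are contained in those of both components.

## 4 Comparison with Existing Algorithms

**Bounded weights.** Let $b<\infty$ and $\varepsilon,\delta<1/2$, under the conditions of Theorem 5. The table gives the center of the normal limit of $\sqrt m$ times the excess coverage.

| Algorithm | Center of the limit |
|---|---|
| Rejection sampling (Park et al., 2022) | $q_\delta\sqrt{b\,\varepsilon(1-\varepsilon)}$ |
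| Weighted quantile with Bernstein inflation (Pournaderi, 2026a) | at least $\sqrt{2\log(1/\delta)}\;\sigma_{1-\varepsilon}$ |
| Weighted quantile with oracle inflation (Pournaderi, 2026b), valid only asymptotically | $q_\delta\,\sigma_{1-\varepsilon}$ |
| PS-G | $q_\delta\min_c\sigma_c$ |

The first row is the usual Clopper–Pearson limit with about $m/b$ examples. We have
$$\sigma_{1-\varepsilon}^2=\mathbb E_Q\big[w^*(I_{\tau^*}-1+\varepsilon)^2\big]\le b\,\varepsilon(1-\varepsilon),$$
with equality only if $w^*\in\{0,b\}$ almost surely. Outside that case, PS-G strictly improves on the first row. It always strictly improves on the second, since $q_\delta<\sqrt{2\log(1/\delta)}$.

**Unbounded weights.** Corollary 2 gives a sample size logarithmic in $1/\delta$ from a finite variance alone, without clipping and without knowing that variance. There is nevertheless a cost. If $b=\infty$ and $\operatorname{Cov}_P(w^*I_{\tau^*},w^*)>0$, then $\sigma=\sigma_0>\min_{c\in\mathbb R}\sigma_c$. The right side is the standard deviation of the efficient control-variate estimator. By Theorem 5(c), no finite-sample PAC competitor attains it, however light the tails of the true weights are.

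## 5 Conclusion

PS-EL has the PAC guarantee of rejection sampling, handles unbounded and interval-valued weights, and produces nearly the smallest sets possible on each instance. For known weights, PS-G attains the exact first-order limit.

The optimality results concern threshold rules for a given score that learn about the target only through fixed weight intervals. Algorithms given more information, such as $P_X$ itself, may do better. The factor $\kappa_\delta$ is also not negligible: at $\delta=10^{-5}$ we have $\gamma_\delta\approx17.9$, against $\log(1/\delta)\approx11.5$. Under mild shifts, PS-EL alone can therefore be more conservative than PS-W. We do not know whether $\kappa_\delta$ can be replaced by a constant, and we have not evaluated the algorithms empirically.

## References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*.
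- D. C. Almeida et al. (2025). High probability risk control under covariate shift. *COPA*.
- R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*.
- R. F. Barber (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*.
- J. O. Berger and L. R. Pericchi (1996). The intrinsic Bayes factor for model selection and prediction. *JASA*.
- A. Blum and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- T. M. Cover (1991). Universal portfolios. *Mathematical Finance*.
- T. M. Cover and E. Ordentlich (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory*.
- N. Gaffke (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*.
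- M. M. Høgsgaard, P. Rebeschini and T. Wegel (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Y. Jin, Z. Ren and E. J. Candès (2023). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *PNAS*.
- N. Karampatziakis, J. Langford and P. Mineiro (2020). Empirical likelihood for contextual bandits. *NeurIPS*.
- N. Karampatziakis, P. Mineiro and A. Ramdas (2021). Off-policy confidence sequences. *ICML*.
- M. Larsson, A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*.
- Z. Li (2026). Finite-sample optimal conformal prediction sets under covariate shift. arXiv:2610.37866.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026a). Combining e-values using demi-supermartingales. arXiv:2603.10329.
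- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026b). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- A. B. Owen (2001). *Empirical Likelihood*. Chapman and Hall.
- S. Park, E. Dobriban, I. Lee and O. Bastani (2022). PAC prediction sets under covariate shift. *ICLR*. arXiv:2106.09848.
- M. Pournaderi (2026a). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- M. Pournaderi (2026b). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
- H. Qiu, E. Dobriban and E. Tchetgen Tchetgen (2023). Prediction sets adaptive to unknown covariate shift. *JRSS-B*.
- S. Shekhar and A. Ramdas (2023). On the near-optimality of betting confidence sets for bounded means. Preprint.
- R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
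- N. Vlassis and P. S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
- V. Vovk (2013). Conditional validity of inductive conformal predictors. *Machine Learning*.
- J. Wang and S. Goel (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. Preprint.
- S. S. Wilks (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*.
- Y. Zhu and J. C. Duchi (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## A Additional Related Work

**Tail bounds for likelihood ratios.** When the $Z_i$ are rescaled multinomial indicators, Theorem 2 is the inequality of Agrawal (2020). When $d=1$ and one coordinate is constantly one, the sharper tail $e^{-\gamma}$ was proved by Ming et al. (2026a) and Zhu and Duchi (2026). We need $d=2$ with arbitrary distributions.

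Our proof uses the mixture of Cover (1991) and the shrunken simplex of Blum and Kalai (1999). Averaging ratios of mixtures over training subsets is the device behind intrinsic Bayes factors (Berger and Pericchi, 1996). Høgsgaard et al. (2026) use a different deterministic leave-one-out inequality for exponential weights on finite classes.

**Lower bounds.** The duality between log-optimal bets and least favorable distributions appears in Honda and Takemura (2010), and in general form in Larsson et al. (2025). Placing mass at unobserved extreme points goes back to Bahadur and Savage (1956). Replacing a nonatomic distribution by a large sample from it is a standard tool in distribution-free inference; see Barber (2020).

**Bounded means.** Shekhar and Ramdas (2023) study near-optimality of betting intervals. Ming et al. (2026b) prove Gaussian efficiency of Gaffke's interval, and Theorem 5(b) uses the same kind of central limit argument.

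## B Proofs

### B.1 Proof of Theorem 2

Replacing each $Z_i$ by $(1-\eta)Z_i+\eta\mathbf 1$ preserves the hypotheses and lowers $G$ by at most $-m\log(1-\eta)$. Letting $\eta\downarrow0$, we may therefore assume that all coordinates are positive.

Let $\pi$ be the uniform distribution on the simplex. For $J\subseteq[m]=\{1,\dots,m\}$, put
$$F_J(\lambda)=\prod_{i\in J}\langle\lambda,Z_i\rangle,\qquad M_J=\int F_J\,\mathrm d\pi.$$
Let $\hat\lambda$ maximize $F_{[m]}$, and let $A_n$ be the average of $\log M_J$ over all $J$ of size $n$.

**Leave-one-out inequality.** Fix $J$ with $|J|=n\ge1$. For $t\in[0,1)$, the map $\lambda\mapsto(1-t)\lambda+t\hat\lambda$ sends the simplex into itself and scales volume by $(1-t)^d$. Hence
$$(1-t)^d\int F_J\big((1-t)\lambda+t\hat\lambda\big)\,\mathrm d\pi(\lambda)\le M_J.$$
The left side is a polynomial in $t$, and equality holds at $t=0$. Its derivative at zero is therefore nonpositive, which gives
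$$\sum_{i\in J}\langle\hat\lambda,Z_i\rangle\,M_{J\setminus\{i\}}\le(n+d)\,M_J.$$
Divide by $nM_J$ and use concavity of the logarithm:
$$\frac1n\sum_{i\in J}\Big(\log\langle\hat\lambda,Z_i\rangle+\log M_{J\setminus\{i\}}-\log M_J\Big)\le\log\Big(1+\frac dn\Big)\le d\log\frac{n+1}n.$$

Now average over $J$. If $J$ is a uniform subset of size $n$ and $i$ is uniform in $J$, then $i$ is uniform in $[m]$ and $J\setminus\{i\}$ is a uniform subset of size $n-1$. Thus
$$\frac Gm+A_{n-1}-A_n\le d\log\frac{n+1}{n}.$$
Summing over $n=k+1,\dots,m$ yields, for $k=0,\dots,m$,
$$\Big(1-\frac km\Big)G\le A_m-A_k+d\log\frac{m+1}{k+1}.\tag{3}$$

**Taking expectations.** By the AM–GM inequality, $e^{A_m-A_k}$ is at most the average of $M_{[m]}/M_J$ over $|J|=k$. By independence and Tonelli's theorem,
$$\mathbb E\big[M_{[m]}\mid (Z_i)_{i\in J}\big]=\int F_J(\lambda)\prod_{i\notin J}\langle\lambda,\mathbb EZ_i\rangle\,\mathrm d\pi(\lambda)\le M_J.$$
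So $\mathbb Ee^{A_m-A_k}\le1$, and (3) gives
$$\mathbb E\,e^{(1-k/m)G}\le\Big(\frac{m+1}{k+1}\Big)^d.\tag{4}$$

**Interpolation.** Write $1-s=(k+r)/m$ with $k\in\{0,\dots,m-1\}$ and $r\in[0,1)$. Hölder's inequality, applied to (4) at $k$ and $k+1$, gives
$$\mathbb E\,e^{sG}\le\Big(\frac{m+1}{(k+1)^{1-r}(k+2)^r}\Big)^d.$$
By Bernoulli's inequality,
$$(k+1)^{1-r}(k+2)^r=(k+2)\Big(1+\frac1{k+1}\Big)^{-(1-r)}\ge\frac{k+2}{k+1}(k+r)\ge\frac{m+1}{m}(k+r).$$
Hence $\mathbb Ee^{sG}\le(1-s)^{-d}$. Markov's inequality with $s=1-d/\gamma$ gives the tail bound. $\square$

### B.2 Proof of Theorem 3

First suppose $w^*$ is not almost surely constant. Its essential infimum and supremum then satisfy $a^*<1<b^*$. Let $G_\tau^*$ be the statistic (2) computed with $a^*$, $b^*$ and the true weights.

On the event in (1), we have $a\le a^*$ and $b\ge b^*$. The functions $g_1$ and $g_2$ are then affine in $v$, equal one at $v=1$, and have slopes in $[-\frac1{b^*-1},\frac1{1-a^*}]$. They are thus convex combinations of their counterparts for $(a^*,b^*)$. Also, each minimum in (2) is at most the value at $v=w^*(x_i)$. Hence $G_\tau\le G_\tau^*$ for all $\tau$ on this event.

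If $w^*=1$ almost surely, then $g_1=g_2=1$ at the true weights for any $a$ and $b$. The same conclusion holds with $(a^*,b^*)=(0,\infty)$.

For fixed $\tau>\tau^*$, the vectors defining $G^*_\tau$ are i.i.d. and nonnegative, with coordinate means at most one. Theorem 2 gives $\mathbb P[G_\tau^*\ge\gamma_{\delta_C}]\le\delta_C$.

If $L_Q(C_{\hat\tau})>\varepsilon$, then $\hat\tau>\tau^*$. On the event in (1), this implies $G^*_{\tau^*+1/k}\ge\gamma_{\delta_C}$ for some integer $k\ge1$. These events increase with $k$, so their union has probability at most $\delta_C$. A union bound with the failure of (1) completes the proof. $\square$

### B.3 Least Favorable Instances

Fix the intervals, an instance $(P,w^*)$, and a threshold $\tau$ satisfying Assumption 1. For an $(\varepsilon,\delta')$-PAC competitor, let $\phi(S_m)=\mathbb P[\tau'\ge\tau\mid S_m]$. Call a measurable real function $v(z)$ *admissible* if $\underline w(x)\le v(z)\le\overline w(x)$ everywhere.

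The first lemma extends the competitor's guarantee to unnormalized measures and to weights that depend on the label.

**Lemma 1.** *Let $R\ll P$ be a finite measure and let $v$ be admissible. If every coordinate of $\int g_\tau(z,v(z))\,\mathrm dR$ is at most one, then $\int\phi\,\mathrm dR^m\le\delta'$.*

*Proof.* We may assume $R\ne0$. By considering $(1-\eta)R$ and letting $\eta\downarrow0$, we may also assume that the three inequalities are strict.

Let $M$ be the mass of $R$, and let $W=\int v\,\mathrm dR$. The first inequality says $1-W>a(1-M)$. The second says $1-W<b(1-M)$ if $b<\infty$, and $M<1$ if $b=\infty$. In both cases,
$$M<1\qquad\text{and}\qquad u:=\frac{1-W}{1-M}\in(a,b).$$
By the first part of Assumption 1, there are examples $z_\pm=(x_\pm,y_\pm)$ with $I_\tau(z_\pm)=0$, and finite weights $v_\pm\in[\underline w(x_\pm),\overline w(x_\pm)]$, such that $v_-<u<v_+$.

Draw $\zeta_1,\dots,\zeta_N$ i.i.d. from $R/M$. By the law of large numbers, with probability tending to one,
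$$u_N:=\frac{1-\frac MN\sum_jv(\zeta_j)}{1-M}\in(v_-,v_+)\qquad\text{and}\qquad\frac MN\sum_jv(\zeta_j)I_\tau(\zeta_j)<1-\varepsilon.\tag{5}$$
On this event, define a distribution $P_N$ as follows. Give each $\zeta_j$ mass $M/N$ and weight $v(\zeta_j)$. Divide the remaining mass $1-M$ between $z_-$ and $z_+$, with weights $v_-$ and $v_+$, so that its average weight is $u_N$. If $x_-=x_+$, instead put all of that mass on $z_-$ with weight $u_N$. The weights then have mean one under $P_N$.

Since $R\ll P$, almost surely any covariate that occurs twice in this construction is an atom of $P_X$. By the second part of Assumption 1, only one weight is allowed there. The assigned weights therefore define a function of $x$ alone, which we extend by $\underline w$ elsewhere.

We have built an instance, and by (5) its target error at $\tau$ exceeds $\varepsilon$. The PAC property gives $\int\phi\,\mathrm dP_N^m\le\delta'$. Keeping only tuples of distinct draws,
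$$\Big(\frac MN\Big)^m\sum_{j_1,\dots,j_m\text{ distinct}}\phi(\zeta_{j_1},\dots,\zeta_{j_m})\le\delta'$$
almost surely on the event (5). The left side is always at most one. Its expectation is
$$\frac{N(N-1)\cdots(N-m+1)}{N^m}\int\phi\,\mathrm dR^m.$$
Letting $N\to\infty$ proves the claim. $\square$

Next, write $\psi_\lambda(z)=\min_{v\in[\underline w(x),\overline w(x)]}\langle\lambda,g_\tau(z,v)\rangle$. One member of this family acts as a likelihood ratio against every competitor.

**Lemma 2.** *There is $\lambda^*\in\Lambda$, not depending on $m$ or on the competitor, such that $\psi=\psi_{\lambda^*}$ is positive $P$-almost surely and*
$$\mathbb E_P\Big[\frac1\psi\Big]\le1,\qquad \mathbb E_{P^m}\Big[\frac{\phi(S_m)}{\prod_{i=1}^m\psi(z_i)}\Big]\le\delta'.$$

*Proof.* The function $\psi_\lambda(z)$ is continuous and concave in $\lambda$. It is bounded by the sum of the coordinates of $g_\tau(z,w^*(x))$, which is integrable. By Fatou's lemma, $\lambda\mapsto\mathbb E_P\log\psi_\lambda$ is upper semicontinuous, so it has a maximizer $\lambda^*$. The maximum is finite, and it is nonnegative because $\psi_{\lambda_0}=1$. Thus $\log\psi$ is integrable and $\psi>0$ almost surely.

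Fix $\lambda\in\Lambda$ and $t\in(0,1/2]$. Concavity and optimality give
$$\mathbb E_P\big[t^{-1}\log(1-t+t\psi_\lambda/\psi)\big]\le0.$$
The integrand is at least $-2$, and it tends to $\psi_\lambda/\psi-1$ as $t\downarrow0$. Fatou's lemma yields
$$\mathbb E_P[\psi_\lambda/\psi]\le1\qquad\text{for all }\lambda\in\Lambda.\tag{6}$$
Taking $\lambda=\lambda_0$ proves the first inequality of the lemma.

Let $\mathrm dR=\mathrm dP/\psi$. Let $\mathcal D\subset\mathbb R^3$ consist of the vectors $\int g_\tau(z,v(z))\,\mathrm dR$, as $v$ ranges over admissible $R$-integrable functions. This set is convex because $g_\tau$ is affine in $v$.

For each $\lambda$, the endpoint attaining the minimum in $\psi_\lambda$ defines an admissible function. If $b<\infty$, it is bounded and hence $R$-integrable. If $b=\infty$, it is $\underline w$, which is $R$-integrable by (6) with $\lambda=(1,0,0)$. So by (6), for every $\lambda\in\Lambda$ there is $p\in\mathcal D$ with $\langle\lambda,p\rangle\le1$.

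Fix $\eta>0$, and suppose $\mathcal D$ were disjoint from the open convex set $(-\infty,1+\eta)^3$. A separating hyperplane would have a nonzero, nonnegative normal vector. Scaling it to lie in $\Lambda$ would give $\langle\lambda,p\rangle\ge1+\eta$ for all $p\in\mathcal D$, a contradiction.

Hence some admissible $v$ makes all three integrals smaller than $1+\eta$. Lemma 1, applied to $R/(1+\eta)$, gives $\int\phi\,\mathrm dR^m\le(1+\eta)^m\delta'$. Letting $\eta\downarrow0$ proves the second inequality. $\square$

### B.4 Proof of Theorem 4

If $\hat\tau<\tau$, then $\prod_i\psi(z_i)\le e^{G_\tau}<e^{\gamma_\delta}$. By Lemma 2,
$$\mathbb P[\hat\tau<\tau\le\tau']=\mathbb E\big[\phi(S_m)\mathbb 1(\hat\tau<\tau)\big]\le e^{\gamma_\delta}\,\mathbb E\Big[\frac{\phi(S_m)}{\prod_i\psi(z_i)}\Big]\le e^{\gamma_\delta}\delta'=\kappa_\delta\frac{\delta'}\delta.$$

Now let Assumption 1 hold for all $\tau>0$. The bound above is trivial at $\tau=0$. Applying it at $\tau+1/k$ and letting $k\to\infty$ shows that it also holds for the event $\{\hat\tau\le\tau<\tau'\}$.

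For each $u\in[0,1]$, the set of thresholds with size at most $u$ is empty or has the form $[\tau,\infty]$ or $(\tau,\infty]$. Therefore
$$\mathbb P[\operatorname{size}(\tau')\le u<\operatorname{size}(\hat\tau)]\le\kappa_\delta\,\delta'/\delta.$$
Integrating over $u\in[0,1]$ gives the second claim. $\square$

### B.5 Proof of Corollary 1

Run the competitor on the first $m$ examples, and let $E=\{\tau'\ge\tau\}$. Let $\Pi$ be the product of $\psi(z_i)$ over these examples, and let $\Pi'$ be the product over the other $\theta m$. Set $s=H/\log(1/\delta)\in(0,1)$, so that $\delta^s=\beta^{1-s}=e^{-H}$.

Lemma 2 and Hölder's inequality give
$$\mathbb E[\mathbb 1_E\Pi^{-s}]\le\big(\mathbb E[\mathbb 1_E\Pi^{-1}]\big)^s\le e^{-H},\qquad \mathbb E[\mathbb 1_{E^c}\Pi^{-s}]\le\beta^{1-s}\big(\mathbb E\,\Pi^{-1}\big)^s\le e^{-H}.$$
Since the examples are i.i.d., $\mathbb E[(\Pi')^{-s}]=(\mathbb E\,\Pi^{-s})^\theta\le(2e^{-H})^\theta$.

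If $\hat\tau<\tau$, then $\Pi\Pi'<e^{\gamma_\delta}$. By Markov's inequality and independence,
$$\mathbb P[\hat\tau<\tau]\le\beta+e^{s\gamma_\delta}\,\mathbb E[\mathbb 1_E\Pi^{-s}]\,\mathbb E[(\Pi')^{-s}]\le\beta+e^{s\gamma_\delta-H}(2e^{-H})^\theta.$$
The claim follows from $s\gamma_\delta=(1+\rho)H$. $\square$

### B.6 Proof of Corollary 2

We have the identity
$$r_c+vI_\tau-(1-\varepsilon)-c(v-1)=(1-\varepsilon)g_3+\begin{cases}c(b-1)g_2&c>0,\\|c|(1-a)g_1&c\le0.\end{cases}\tag{7}$$
The coefficients on the right are nonnegative and sum to $r_c$. Writing $D=D_{c,\tau}$, it follows that $D\ge-r_c$ and that $1+D/r_c=\psi_\lambda$ for some $\lambda\in\Lambda$. Mixing $\lambda$ with $\lambda_0$ shows that $1+\mu D$ has this form for every $\mu\in[0,1/r_c]$.

Take $\mu=\min\{1/(2r_c),\ \Delta/(4\mathbb ED^2)\}$. Since $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$,
$$\mathbb E(1+\mu D)^{-1}\le1-\mu\Delta+2\mu^2\,\mathbb ED^2\le e^{-\mu\Delta/2}.$$
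By Markov's inequality and the assumed bound on $m$,
$$\mathbb P[\hat\tau<\tau]\le\mathbb P\Big[\prod_i(1+\mu D(z_i))<e^{\gamma_\delta}\Big]\le e^{\gamma_\delta-m\mu\Delta/2}\le\beta.$$

For the last statement, take $c=0$. Since $\mathbb E_P[w^*I_\tau]\ge1-\varepsilon$,
$$\mathbb ED^2\le\mathbb E_P[(w^*)^2]-(1-\varepsilon)^2\le\operatorname{Var}_P(w^*)+2\varepsilon.$$
Finally, $4r_0/\Delta\le4\varepsilon/\Delta^2$ because $\Delta\le\varepsilon$. $\square$

### B.7 Proof of Theorem 5

We write $w=w^*$, and call the first $\lfloor\sqrt m\rfloor$ examples the pilot sample.

**Part (a).** Condition on the pilot sample. The variables $U_i(\tau)$ are i.i.d., nonnegative by (7), and nonincreasing in $\tau$. So $K(U(\tau))$ is a nondecreasing, left-continuous step function of $\tau$.

For $\tau>\tau^*$, the $U_i(\tau)$ have mean below one. The theorem of Vlassis and Thomas then gives $\mathbb P[\hat\tau_G\ge\tau]\le\delta$. Letting $\tau\downarrow\tau^*$ proves the claim.

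**Common setup.** By continuity, $L_Q(C_{\tau^*})=\varepsilon$. Fix $t\in\mathbb R$. For large $m$, let $\tau_m>0$ be the smallest threshold with $L_Q(C_{\tau_m})=\varepsilon-t/\sqrt m$. For any threshold $\tau$,
$$\sqrt m\,(\varepsilon-L_Q(C_\tau))\le t\iff\tau\ge\tau_m.\tag{8}$$
Since $Q[I_{\tau_m}\ne I_{\tau^*}]\to0$ and $\mathbb E_Qw<\infty$, we have $wI_{\tau_m}\to wI_{\tau^*}$ in $L^2(P)$.

The minimizer $c^*$ of $\sigma_c$ is the projection of $\operatorname{Cov}_P(wI_{\tau^*},w)/\operatorname{Var}_P(w)$ onto $\mathcal C$. Let $D^*=D_{c^*,\tau^*}$, which has mean zero and variance $\sigma^2$.

**Part (b).** We first show that $\hat c\to c^*$ in probability. For small $\eta>0$, choose thresholds $\tau_-<\tau_+$ with errors $\varepsilon-\eta$ and $\varepsilon+\eta$. By the law of large numbers, $\tilde\tau\in[\tau_-,\tau_+]$ with probability tending to one. The pilot averages of $wI_{\tilde\tau}$ and $w^2I_{\tilde\tau}$ then lie between their values at $\tau_+$ and $\tau_-$. The limits of these bounds approach $\mathbb E_P[wI_{\tau^*}]$ and $\mathbb E_P[w^2I_{\tau^*}]$ as $\eta\downarrow0$, which proves consistency.

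The pilot sample is independent of the other $n=m-\lfloor\sqrt m\rfloor$ examples. It therefore suffices to treat an arbitrary deterministic sequence $c_m\to c^*$ in $\mathcal C$.

Put $D_i=D_{c_m,\tau_m}(z_i)$. These variables have mean $t/\sqrt m$, converge to $D^*(z_i)$ in $L^2$, and are bounded in absolute value by a constant multiple of $1+w(x_i)$. By the Lindeberg–Feller theorem,
$$T_m:=n^{-1/2}\sum_iD_i\to\mathcal N(t,\sigma^2)\quad\text{in distribution}.$$
Also $n^{-1}\sum_iD_i^2\to\sigma^2$ and $n^{-1/2}\max_i|D_i|\to0$ in probability.

The last two limits give Lyapunov's condition for $\sum_i(\xi_i-1)D_i$, conditionally on the data. Since $r_{c_m}$ is bounded, the conditional distribution function of
$$n^{-1/2}\Big(\sum_i(\xi_i-1)D_i-r_{c_m}\xi_0\Big)$$
converges uniformly, in probability, to that of $\mathcal N(0,\sigma^2)$. Its value at $-T_m$ is $K(U(\tau_m))$. Hence $K(U(\tau_m))=\Phi(-T_m/\sigma)+o_P(1)$, and
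$$\mathbb P[\hat\tau_G\ge\tau_m]=\mathbb P[K(U(\tau_m))\le\delta]\to\Phi(t/\sigma-q_\delta).$$
Together with (8), this proves (b).

**Part (c).** Let $t>0$. The optimality conditions for $c^*$ give $\mathbb E_P[D^*w]=0$ if $b<\infty$. If $b=\infty$, they give $\mathbb E_P[D^*w]\ge0$ and $c^*\mathbb E_P[D^*w]=0$. In both cases,
$$\mathbb E_P[D^*wI_{\tau^*}]=\sigma^2.$$

Bounded functions are dense in $L^2(P)$, and hence in each of its closed affine subspaces of finite codimension. We can thus choose a bounded function $h$, arbitrarily close to $D^*$ in $L^2(P)$, with
$$\mathbb E_Ph=0,\qquad\mathbb E_P[hw]=\mathbb E_P[D^*w],\qquad\mathbb E_P[hwI_{\tau^*}]>0.$$
Fix $\alpha>t/\mathbb E_P[hwI_{\tau^*}]$. For large $m$, the formula $\mathrm dR_m=(1-\alpha h/\sqrt m)\,\mathrm dP$ defines a probability measure.

We check the hypotheses of Lemma 1 at $\tau_m$, with $v=w$. We have $\int w\,\mathrm dR_m\le1$, with equality if $b<\infty$. So $g_1$ and $g_2$ have integrals at most one. For the third coordinate and large $m$,
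$$\int wI_{\tau_m}\,\mathrm dR_m=1-\varepsilon+\frac{t-\alpha\,\mathbb E_P[hwI_{\tau_m}]}{\sqrt m}\le1-\varepsilon.$$

Let $\phi_m=\mathbb P[\tau'\ge\tau_m\mid S_m]$ and $\Gamma_m=\prod_i(1-\alpha h(z_i)/\sqrt m)$. Lemma 1 gives $\mathbb E_{P^m}[\phi_m\Gamma_m]\le\delta$. Therefore, for every $k>0$,
$$\mathbb E_{P^m}\phi_m\le k\delta+\mathbb E_{P^m}(1-k\Gamma_m)^+.$$

By a Taylor expansion and the central limit theorem, $\Gamma_m$ converges in distribution to $\Gamma=e^{\nu N-\nu^2/2}$, where $N$ is standard normal and $\nu=\alpha\|h\|_{L^2(P)}$. Choose $k$ so that $k\Gamma<1$ exactly when $N<\nu-q_\delta$. Then $\mathbb E(1-k\Gamma)^+=\Phi(\nu-q_\delta)-k\delta$. Since $u\mapsto(1-ku)^+$ is bounded and continuous on $[0,\infty)$,
$$\limsup_{m\to\infty}\mathbb P[\tau'\ge\tau_m]\le\Phi(\nu-q_\delta).$$
Finally, let $\alpha\downarrow t/\mathbb E_P[hwI_{\tau^*}]$ and then $h\to D^*$, so that $\nu\to t/\sigma$. The claim follows from (8). $\square$
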